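# A $k^{-2/3}$ convergence rate for the Sinkhorn algorithm at the edge of feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite transport problem whose support constraints are barely feasible, the Sinkhorn algorithm has marginal error of order $1/k$. We prove that this law fails in the continuum, and we find the law that replaces it. Take positive Lipschitz marginals on a closed Riemannian manifold, and forbid displacements longer than their $\infty$-Wasserstein distance. The marginal error is then never $o(k^{-2/3})$. For almost every such pair of marginals it is of order $k^{-2/3}$, and the joint relative entropy is of order $k^{-1/3}$, up to logarithmic factors. The exponents do not depend on the dimension, the cost or the regularization. On the circle with a bounded cost, there are no logarithms. The proof replaces the depth of the Dulmage–Mendelsohn graph by a count of nested, nearly tight Hall constraints, which is of order $\varepsilon^{-1/2}$ at accuracy $\varepsilon$.

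## 1 Introduction

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$, and let $|\cdot|$ be its normalized volume. Let $\mu,\nu$ be probability measures with positive Lipschitz densities, denoted by the same letters. Fix $0<r<\operatorname{diam}M$ and let $\mathcal E=\{(x,y);\ \operatorname{dist}(x,y)<r\}$. The cost $C$ equals $+\infty$ outside $\mathcal E$, and on $\mathcal E$,
$$C(x,y)=C_0(x,y)-\alpha\log\big(r-\operatorname{dist}(x,y)\big),$$
with $C_0$ bounded and Borel and $\alpha\ge0$. We call the cost *bounded* if $\alpha=0$. For $\tau>0$, the entropy-regularized optimal transport problem is
$$\min_\pi\ \int C\,d\pi+\tau H(\pi\|\mu\otimes\nu)\quad\text{subject to}\quad X_\sharp\pi=\mu,\ \ Y_\sharp\pi=\nu,\tag{1.1}$$
where $X_\sharp\pi,Y_\sharp\pi$ are the marginals of $\pi$ and $H$ is the relative entropy.

A coupling supported in $\overline{\mathcal E}$ exists exactly when the $\infty$-Wasserstein distance satisfies $W_\infty(\mu,\nu)\le r$. We call $(\mu,\nu)$ *critical* if $W_\infty(\mu,\nu)=r$. Critical pairs form the boundary of the convex set of feasible marginals. For a finite problem with a connected graph, the corresponding boundary consists of the instances that are asymptotically but not exactly scalable.

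The Sinkhorn iterates start from $\pi^0\propto e^{-C/\tau}\mu\otimes\nu$ and are given by
$$\pi^{k+1}=\frac{d\mu}{dX_\sharp\pi^k}(x)\,\pi^k\quad(k\text{ even}),\qquad \pi^{k+1}=\frac{d\nu}{dY_\sharp\pi^k}(y)\,\pi^k\quad(k\text{ odd}).$$
We track the marginal error $E_k=\|X_\sharp\pi^k-\mu\|_1+\|Y_\sharp\pi^k-\nu\|_1$.

**State of the art and contributions.** For finite problems on the boundary of feasibility, the rate is settled. Soules [Sou91] gave an example with $E_k=\Theta(1/k)$, and Qu, Galichon, Gao and Ugander [QGGU25] proved $E_k=\Omega(1/k)$ in general. Wang proved $E_k=O((\log k)/k)$ [Wan26a], and then $O(1/k)$ for both $E_k$ and the joint relative entropy [Wan26b]. Finer asymptotics for finite matrices appear in [CC27]. On general spaces, Léger [Lég21] obtained $E_k=O(k^{-1/2})$ whenever (1.1) has finite value. Ghosal and Nutz [GN25] obtained $O(1/k)$ under growth and moment assumptions. For critical continuous problems, we know of no earlier lower bound and of no improvement on Léger's bound.

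We show that neither $1$ nor $1/2$ is the typical exponent. To make "typical" precise, call a finite-dimensional space $\mathcal L$ of Lipschitz functions *rich* if it contains a partition of unity whose supports have diameter less than $r$. Any given pair of densities lies in some rich space. The critical pairs with densities in $\mathcal L$ form an open piece of a convex hypersurface (Proposition 3.2), and "almost every" refers to its surface measure.

**Theorem 1.1.** *The following bounds hold for all $k\ge2$, with constants $B_1,B_2>0$ that depend on the instance but not on $k$.*

*(i) For every critical pair,*
$$\frac1k\sum_{j=1}^kE_j\ \ge\ \frac{B_1}{k^{2/3}}\qquad\text{and}\qquad E_k\le B_2\sqrt{\frac{\log k}{k}}.$$

*(ii) For every rich $\mathcal L$ and almost every critical pair in $\mathcal L$, problem (1.1) has finite value and a unique solution $\pi^*$, and*
$$\frac{B_1(\log k)^{-4/3}}{k^{2/3}}\le E_k\le\frac{B_2(\log k)^{2/3}}{k^{2/3}},\qquad \frac{B_1(\log k)^{-8/3}}{k^{1/3}}\le H(\pi^*\|\pi^k)\le\frac{B_2(\log k)^{4/3}}{k^{1/3}}.$$

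*(iii) If $d=1$ and the cost is bounded, then (ii) holds without the logarithmic factors.*

Theorem 3.9 is a more general statement. The words "almost every" cannot be dropped, since some smooth critical pairs have $E_k=\Theta(k^{-1/2})$ (Remark 3.10).

The exponent has a simple explanation. The constant in [Wan26b] grows with the depth $\ell$ of the Dulmage–Mendelsohn graph, which counts nested tight Hall constraints. At accuracy $\varepsilon$, a constraint with slack $O(\varepsilon)$ behaves like a tight one. In the continuum, moving a tight set by a distance $t$ creates a slack of only about $t^2$. A strip of width $\sqrt\varepsilon$ is therefore nearly tight, and it contains $\ell\approx\varepsilon^{-1/2}$ layers of mass $\varepsilon$. The number of iterations is about $\ell/\varepsilon=\varepsilon^{-3/2}$.

Section 2 collects facts about the algorithm and about distance functions. Section 3 proves the main result, and Section 4 lists open questions. The argument specific to the circle is in Appendix A.

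## 2 Preliminaries

The constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the instance and on the constants in the stated hypotheses. We write $B(x,r)$ for the open ball. For a nonempty set $S$, let $\delta_S=\operatorname{dist}(\cdot,S)$ and $S^t=\{\delta_S<t\}$.

### 2.1 Dual Sinkhorn iterates

Let $K=e^{-C/\tau}$. After adding a constant to $C$, which does not change $\pi^k$, there is $\kappa\in(0,1]$ such that
$$\kappa\,\omega(\operatorname{dist}(x,y))\le K(x,y)\le\omega(\operatorname{dist}(x,y)),\qquad \omega(s)=(1-s/r)^{\alpha/\tau}\,\mathbf 1_{s<r}.\tag{2.1}$$
Potentials are bounded Borel functions, measured in units of $\tau$. The dual objective is
$$\Psi(f,g)=\iint Ke^{f(x)+g(y)}\,d\mu\,d\nu-1-\int f\,d\mu-\int g\,d\nu .$$
Its minimizers in one variable are
$$f[g](x)=-\log\int K(x,y)e^{g(y)}d\nu(y),\qquad g[f](y)=-\log\int K(x,y)e^{f(x)}d\mu(x).$$
Both maps are nonexpansive for $\|\cdot\|_\infty$.

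Start from $(f^0,g^0)=(0,0)$. For even $k$ replace $f^k$ by $f[g^k]$, and for odd $k$ replace $g^k$ by $g[f^k]$. Then $\pi^k=Ke^{f^k(x)+g^k(y)}\mu\otimes\nu$ for $k\ge1$.

For $k\ge1$, only one marginal of $\pi^k$ can be wrong. Let $\rho_k$ be its density with respect to its target. Then $E_k=\|\rho_k-1\|_{L^1}\le2$, and step $k$ subtracts $\log\rho_k$ from one potential.

### 2.2 Optimality metrics

Set
$$\Psi_k=\Psi(f^k,g^k),\qquad R_k=1+\sum_{1\le j<k}E_j .$$
The first lemma is classical; see [ANR17].

**Lemma 2.1.** *For $k\ge1$, we have $E_{k+1}\le E_k$ and $\frac12E_k^2\le\Psi_k-\Psi_{k+1}$.*

*Proof.* We have $\|\pi^{k+1}-\pi^k\|_1=E_k$, and the marginal that may be wrong for $\pi^{k+1}$ is correct for $\pi^k$. This gives the first claim. The difference $\Psi_k-\Psi_{k+1}$ is the integral of $-\log\rho_k$ against the target, so the second claim is Pinsker's inequality. ∎

The next lemma bounds the potentials uniformly by the accumulated $L^1$ error.

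**Lemma 2.2.** *There is $\Lambda<\infty$ such that $\|\log\rho_k\|_\infty\le\Lambda$ for all $k\ge1$. Moreover, $\|f^k\|_\infty+\|g^k\|_\infty\lesssim R_k$.*

*Proof.* By nonexpansiveness, $\|\log\rho_k\|_\infty$ is nonincreasing, which gives $\Lambda$. Hence $|\log\rho_k|\le e^\Lambda|\rho_k-1|$, and $\|f^k\|_{L^1}+\|g^k\|_{L^1}\lesssim R_k$.

Restrict the integral defining $f[g](x)$ to $B(x,r/2)$ and apply Jensen's inequality. This gives $\sup f[g]\lesssim1+\|g\|_{L^1}$, and likewise for $g[f]$. So $f^k$ and $g^k$ are bounded above by $O(R_k)$. The lower bounds follow from $f[g]\ge-\sup g$ and $g[f]\ge-\sup f$. ∎

The following is [Wan26a, Lemma 3.3], which builds on [DGK18]. We include the proof because it was stated for finite spaces.

**Lemma 2.3.** *For all potentials $(\hat f,\hat g)$ and all $k\ge2$, we have $\Psi_k-\Psi(\hat f,\hat g)\le2\|\hat g\|_\infty^2/(k-1)$.*

*Proof.* Let $(\hat f^j,\hat g^j)$ be the iterates started from $(\hat f,\hat g)$. For $j\ge1$, they lie within $\|\hat g\|_\infty$ of $(f^j,g^j)$. By convexity,
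$$U_j:=\Psi_j-\Psi(\hat f,\hat g)\le\Psi_j-\Psi(\hat f^j,\hat g^j)\le\|\hat g\|_\infty E_j .$$
If $U_k>0$, Lemma 2.1 gives $1/U_{j+1}-1/U_j\ge1/(2\|\hat g\|_\infty^2)$ for $1\le j<k$. Sum over $j$. ∎

**Lemma 2.4.** *Suppose that $R_kE_k\to0$ and that $\Psi_\infty=\lim_k\Psi_k$ is finite. Then (1.1) has finite value and a unique solution $\pi^*$, and $H(\pi^*\|\pi^k)=\Psi_k-\Psi_\infty$ for $k\ge1$.*

*Proof.* The objective of (1.1) is $\tau J(\pi)$, where $J(\pi)=H(\pi\|K\mu\otimes\nu)$. For any coupling $\pi$ of $\mu$ and $\nu$,
$$0\le H(\pi\|\pi^k)=J(\pi)+\Psi_k,$$
so $J(\pi)\ge-\Psi_\infty$. By Lemma 2.2, $J(\pi^k)=-\Psi_k+O(R_kE_k)$. A weak limit point $\pi^*$ of $(\pi^k)$ is a coupling, and lower semicontinuity gives $J(\pi^*)=-\Psi_\infty$. Uniqueness follows from strict convexity. ∎

### 2.3 Distance functions

We use two standard facts, valid for every nonempty $S$; see for instance [Pet07] for semiconcavity.

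- The function $\delta_S$ has unit gradient almost everywhere off $\overline S$. In particular, $\{\delta_S=t\}$ is null for each $t>0$.
- There is $c_M$, depending only on $M$ and $r$, with the following property. If $\delta_S(z)\ge r/4$ and $-e$ is the initial direction of a shortest geodesic from $z$ to $\overline S$, then
$$\delta_S(\exp_z\xi)\le\delta_S(z)+\langle e,\xi\rangle+c_M|\xi|^2\qquad\text{for all }\xi.\tag{2.2}$$
In particular, $\delta_S(\sigma(t))-c_Mt^2$ is concave along unit-speed geodesics $\sigma$ in $\{\delta_S\ge r/4\}$.

For almost every $y$ with $\delta_S(y)\ge r/2$, and for $0\le t\le r/4$, define $T_t(y)=\exp_y(-t\nabla\delta_S(y))$. Then $\delta_S(T_ty)=\delta_S(y)-t$. Denote the shells around $S$ by $\mathrm{Sh}(a,w)=\{a\le\delta_S<a+w\}$.

**Lemma 2.5.** *For every Borel set $U$, we have $|T_t^{-1}(U)|\le e^{2dc_Mt}|U|$. Consequently, for $a\ge r/2$ and $0\le t\le r/4$, uniformly in $S$,*
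$$|\mathrm{Sh}(a,w)|\lesssim|\mathrm{Sh}(a-t,w)|\qquad\text{and}\qquad|\mathrm{Sh}(a,w)|\lesssim w .$$

*Proof.* Let $z=T_ty$ and $z'=T_ty'$, with velocities $-e$ and $-e'$. Let $\sigma:[0,l]\to M$ be a shortest geodesic from $z$ to $z'$. Apply (2.2) at both ends of $\sigma$ and add:
$$\langle e',\dot\sigma(l)\rangle-\langle e,\dot\sigma(0)\rangle\le2c_Ml .$$
By the first variation formula, $dl/dt\ge-2c_Ml$ for almost every $t$. So $T_t$ is injective and its inverse is $e^{2c_Mt}$-Lipschitz. This proves the first two claims. For the last, note that the shells $\mathrm{Sh}(a-iw,w)$ with $0\le i\le r/(4w)$ are disjoint. ∎

### 2.4 Feasibility and criticality

For Borel sets $A,F$, define the *slack*
$$D(A,F)=1-\mu(A)-\nu(F).$$
Call $(A,F)$ *separated* if both sets are nonempty and $\operatorname{dist}(A,F)\ge r$. Mass leaving $A$ cannot reach $F$, so each separated pair gives a Hall constraint $D(A,F)\ge0$. A separated pair of compact sets with zero slack is *tight*. Let $D_{\min}$ be the infimum of the slack over separated pairs.

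**Lemma 2.6.** *The infimum $D_{\min}$ is attained by compact sets. We have $W_\infty\le r$ if and only if $D_{\min}\ge0$, and $W_\infty=r$ if and only if $D_{\min}=0$.*

*Proof.* Taking closures preserves separation and does not increase the slack. Nonempty compact sets form a compact space for the Hausdorff distance, on which $\mu$ and $\nu$ are upper semicontinuous. This gives attainment.

By Strassen's theorem [Str65], $W_\infty\le r$ if and only if $\mu(A)\le\nu(\delta_A\le r)$ for all nonempty compact $A$. Since $\{\delta_A=r\}$ is null, this is equivalent to $D_{\min}\ge0$.

If $W_\infty=r$, then for each $r'<r$ there are nonempty compact sets at distance at least $r'$ with negative slack. A Hausdorff limit as $r'\uparrow r$ is tight. Conversely, let $(A,F)$ be tight and $0<r'<r$. By connectedness, the open set $\{r'<\delta_A<r\}$ is nonempty. So $\nu(\delta_A\le r')<1-\nu(F)=\mu(A)$, and $W_\infty>r'$. ∎

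## 3 Main result

Section 3.1 determines how fast the slack grows away from a tight pair. Section 3.2 shows that slow growth forces large potentials. Section 3.3 shows that fast growth allows small ones. Section 3.4 turns these two facts into convergence rates.

### 3.1 Structure of the nearly tight pairs

Around a suitable tight pair, the slack grows at most quadratically. No regularity of the sets is assumed.

**Proposition 3.1.** *If $(\mu,\nu)$ is critical, there is a tight pair $(A,F)$ such that*
$$\nu(A^{r+t})-\mu(A^t)\lesssim t^2\qquad\text{for }0<t\le r/4 .$$

*Proof.* Take any tight pair. Replace $F$ by $M\setminus A^r$, and then $A$ by $M\setminus F^r$. The new pair is tight and satisfies both $F=M\setminus A^r$ and $A=M\setminus F^r$. In particular, $\nu(A^r)=\mu(A)$ and $\mu(F^r)=\nu(F)$. By feasibility, the two quantities
$$D_+=\nu(A^{r+t})-\mu(A^t)=\nu(A^{r+t}\setminus A^r)-\mu(A^t\setminus A),$$
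$$D_-=\mu(F^{r+t})-\nu(F^t)=\mu(F^{r+t}\setminus F^r)-\nu(F^t\setminus F)$$
are nonnegative.

Apply Lemma 2.5 with $S=A$. The shell $G=A^{r+t}\setminus A^r$ lies in $F$ and has volume $O(t)$, and $T_t$ maps it into $\{0<\delta_F\le t\}$. As $\nu$ is Lipschitz,
$$\nu(G)\le e^{-2dc_Mt}\int_G\nu(T_ty)\,dy+O(t^2)\le\nu(F^t\setminus F)+O(t^2).$$
Symmetrically, $\mu(F^{r+t}\setminus F^r)\le\mu(A^t\setminus A)+O(t^2)$. Adding the two bounds gives $D_++D_-\lesssim t^2$. ∎

For the opposite inequality we use a consequence of Alexandrov's theorem on second differentiability (see [Sch14, Chapter 2]). *If a closed convex subset of a Euclidean space has nonempty interior, then almost every boundary point belongs to a closed ball contained in the set.* Using differentiability theorems to obtain generic nondegeneracy is a familiar idea in convex optimization; see [DL11].

**Proposition 3.2.** *Let $\mathcal L$ be rich. The critical pairs in $\mathcal L$ form a relatively open subset of a convex hypersurface. For almost every one of them, there is $s_0\in[0,1]$ such that*
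$$D(A,F)\gtrsim(|A|-s_0)^2\qquad\text{for all separated }(A,F).$$

*Proof.* Let $\mathcal A$ be the affine space of pairs of functions in $\mathcal L$, each of integral $1$, with any Euclidean structure. Each separated pair defines an affine function $p\mapsto D_p(A,F)$ on $\mathcal A$. These functions have uniformly bounded gradients, so their infimum $D_{\min}$ is concave and continuous. By Lemma 2.6, it is positive at the pair of uniform densities. Hence $\{D_{\min}=0\}$ is the boundary of the convex set $\mathcal K=\{D_{\min}\ge0\}$. The critical pairs are the points of this boundary with positive densities.

For almost every critical $p_0$, the set $\mathcal K$ contains a ball with center $p_0+\varrho n$ and radius $\varrho>0$, where $|n|=1$. Fix such a point. Let $(A,F)$ be separated, let $D$ be its slack at $p_0$, and let $\xi$ be the gradient of its affine function. This function is nonnegative on the ball, so $\varrho(|\xi|-\langle\xi,n\rangle)\le D$. Therefore
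$$\big|\xi-|\xi|n\big|^2=2|\xi|\big(|\xi|-\langle\xi,n\rangle\big)\lesssim D.\tag{3.1}$$

Let $(\chi_i)$ be the partition of unity, and put
$$\hat\chi_i=\frac{\chi_i}{\int\chi_i},\qquad a_i=\int_A\hat\chi_i,\qquad b_j=\int_F\hat\chi_j .$$
Evaluate the affine function at $p_{ij}=(\hat\chi_i,\hat\chi_j)$. By (3.1) and $D\le1$,
$$1-a_i-b_j=|\xi|\,t_{ij}+O(\sqrt D),\qquad t_{ij}=\langle n,p_{ij}-p_0\rangle.\tag{3.2}$$
The numbers $t_{ij}$ do not depend on $(A,F)$.

A function $\chi_i$ that is positive at a point of $F$ vanishes on $A$. So $\min_ia_i=0$, and likewise $\min_jb_j=0$. Maximizing (3.2) over $i$ and $j$ gives $1=|\xi|t_*+O(\sqrt D)$, where $t_*=\max t_{ij}$. Applied to a tight pair, this shows that $t_*>0$. Maximizing over $j$ alone now gives
$$a_i=1-\max_jt_{ij}/t_*+O(\sqrt D).$$
Since $|A|=\sum_ia_i\int\chi_i$, we obtain $|A|=s_0+O(\sqrt D)$ with $s_0$ independent of $(A,F)$. Taking a tight pair shows that $s_0\in[0,1]$. ∎

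The rest of the argument works for any order of growth.

**Definition 3.3.** Let $(\mu,\nu)$ be critical and $1<\beta<\infty$.

- Condition $(\mathrm L_\beta)$ holds if some tight pair $(A,F)$ satisfies $\nu(A^{r+t})-\mu(A^t)\lesssim t^\beta$ for small $t>0$.
- Condition $(\mathrm U_\beta)$ holds if $D(A,F)\ge h(|A|)$ for all separated pairs, where $h(s)=c\min_{z\in Z}|s-z|^\beta$ for some $c>0$ and some finite $Z\subset[0,1]$.

For $\beta=\infty$, replace both $t^\beta$ and $h$ by $0$.

Every critical pair satisfies $(\mathrm L_2)$ and $(\mathrm U_\infty)$, and almost every one satisfies $(\mathrm U_2)$. In $(\mathrm U_\beta)$ we always arrange that $0,1\in Z$ and $c\le\min\mu$. The inequality $D(A,F)\ge h(|A|)$ then also holds when $A$ or $F$ is empty.

### 3.2 A small error requires large potentials

**Lemma 3.4.** *Assume $(\mathrm L_\beta)$. Then $E_k>0$ for all $k\ge1$, and $1+\|g^k\|_\infty\gtrsim E_k^{1/\beta-1}$ for all even $k\ge2$.*

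*Proof.* Let $(A,F)$ be the tight pair. Since $\nu(A^r)=\mu(A)$,
$$E_k\ge Y_\sharp\pi^k(A^r)-X_\sharp\pi^k(A)=\pi^k\big((M\setminus A)\times A^r\big)>0 .$$
Also $\nu(F)=1-\mu(A)>0$, so $\max\delta_A>r$. Fix $w_0>0$ with
$$8w_0\le r/4,\qquad r+8w_0<\max\delta_A,\qquad 4c_Mw_0\le1 .$$
Let $k\ge2$ be even, write $(f,g)=(f^k,g^k)$, and set $w=w_0(E_k/2)^{1/\beta}\le w_0$. Shells and the maps $T_t$ refer to $S=A$.

*Step 1: the mean gap is small.* Define
$$u(x)=\min(\delta_A(x),4w),\qquad v(y)=\min\big((\delta_A(y)-r)_+,4w\big),\qquad\Gamma(x,y)=u(x)-v(y).$$
By the triangle inequality, the gap $\Gamma$ is nonnegative on $\mathcal E$. For each $y$, the measure $\pi_y(dx)=K(x,y)e^{f(x)+g(y)}\mu(dx)$ is a probability. Let $q(y)=\int\Gamma(x,y)\,\pi_y(dx)\ge0$. By $(\mathrm L_\beta)$,
$$\int q\,d\nu\le4wE_k+\int_0^{4w}\big[\nu(A^{r+t})-\mu(A^t)\big]dt\lesssim wE_k.\tag{3.3}$$

*Step 2: choice of a geodesic.* Let $G=\mathrm{Sh}(r+3w,w)$. The fixed nonempty open set $\{r+4w_0<\delta_A<r+8w_0\}$ is covered by the shells $\mathrm{Sh}(r+iw,w)$ with $3\le i\le8w_0/w$. Each has volume $O(|G|)$ by Lemma 2.5, so $|G|\gtrsim w$.

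Given an integer $n\ge1$ and $y\in G$, put $t_i=w+iw/n$ and $y_i=T_{t_i}(y)$ for $0\le i\le n$. By Lemma 2.5 and (3.3), the average of $q(y_i)$ over $y\in G$ is $O(E_k)$. So some $y\in G$ satisfies $\sum_iq(y_i)\le c_1nE_k$, with $c_1$ independent of $n$ and $k$.

Choose $n=\lfloor\kappa w/(4c_1E_k)\rfloor$. If $n=0$, then $E_k^{1/\beta-1}\lesssim1$ and we are done. Otherwise we have a point $y$ with
$$\sum_{i=0}^nq(y_i)\le\kappa w/4.\tag{3.4}$$
Note that $v(y_i)=\delta_A(y_i)-r\in[w,3w]$.

*Step 3: a step along the geodesic approaches most sources.* Fix $i<n$, and let $x\in B(y_i,r)$ satisfy $\operatorname{dist}(x,y_{i+1})>\operatorname{dist}(x,y_i)$. Put $\varphi(t)=\operatorname{dist}(x,T_ty)$. We claim that $\varphi(t_i-w)\le r+w/2$.

This is clear if $\varphi(t_i)\le r-w$. Otherwise $\varphi\ge r/4$ on $[t_i-w,t_{i+1}]$, so $\varphi(t)-c_M(t-t_i)^2$ is concave there. Its slope between $t_i$ and $t_{i+1}$ is at least $-c_Mw$. Hence $\varphi(t_i-w)\le\varphi(t_i)+2c_Mw^2\le r+w/2$, as claimed.

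It follows that
$$\delta_A(x)\ge\delta_A(T_{t_i-w}y)-\varphi(t_i-w)\ge v(y_i)+w/2,$$
so $\Gamma(x,y_i)\ge w/2$. By Markov's inequality and (3.4), such points $x$ have $\pi_{y_i}$-mass at most $1/2$.

*Step 4: the potential drops.* Every other $x\in B(y_i,r)$ satisfies $K(x,y_{i+1})\ge\kappa K(x,y_i)$, by (2.1). It also satisfies $\Gamma(x,y_{i+1})=\Gamma(x,y_i)+w/n\ge w/n$. Therefore
$$q(y_{i+1})\ge\frac{\kappa w}{2n}\,e^{g(y_{i+1})-g(y_i)} .$$
Using $z\le e^z-1$ and (3.4),
$$g(y_n)-g(y_0)\le\frac{2n}{\kappa w}\sum_iq(y_i)-n\le-\frac n2 .$$
Thus $\|g\|_\infty\ge n/4$, while $n+1\gtrsim w/E_k\gtrsim E_k^{1/\beta-1}$. ∎

### 3.3 Compressing the potentials

In this section we assume $(\mathrm U_\beta)$ and let $\varepsilon\in(0,1/2]$. The role of the depth is played by
$$\ell(\varepsilon)=\varepsilon^{1/\beta-1}.$$
We shrink the potentials by deleting the ranges of values that carry little mass. For finite matrices, potentials are bounded by related gap arguments in [KLRS08, ALOW17, Wan26a].

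**Lemma 3.5.** *There is a partition of $[0,1]$ into $O(\log(1/\varepsilon))$ intervals $I$ such that*
$$\sum_I\frac{\operatorname{length}(I)}{\inf_Ih+\varepsilon}\lesssim\ell(\varepsilon).$$

*Proof.* For $\beta=\infty$, take a single interval. Otherwise let $w=\varepsilon^{1/\beta}$, and cut at the points $z\pm2^jw$ with $z\in Z$ and $j\ge0$. The sum is at most a constant times $w/\varepsilon+\sum_j(2^jw)^{1-\beta}$, which is $O(w/\varepsilon)$. ∎

The Hall constraints are stable when separation holds only approximately.

**Lemma 3.6.** *There is $c_2>0$ such that, for Borel sets $A$ and $F$,*
$$\iint_{A\times F}K\,d\mu\,d\nu<c_2\,\varepsilon^{2d+2+\alpha/\tau}\quad\Longrightarrow\quad D(A,F)\ge h(|A|)-O(\varepsilon).$$

*Proof.* We may assume $\varepsilon\le r/6$. The Voronoi cells of a maximal $\varepsilon/2$-separated set partition $M$ into cells of diameter at most $\varepsilon$ and volume $\gtrsim\varepsilon^d$. Let $A'$ be the part of $A$ lying in cells where $A$ has volume fraction at least $\varepsilon$. Define $F'$ from $F$ in the same way. Then $|A\setminus A'|\le\varepsilon$ and $|F\setminus F'|\le\varepsilon$.

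Suppose that $x\in A'$ and $y\in F'$ satisfy $\operatorname{dist}(x,y)<r-3\varepsilon$. Then $K\gtrsim\varepsilon^{\alpha/\tau}$ on the product of their cells, which contradicts the hypothesis if $c_2$ is small. So there are no such points.

Remove from $F'$ the shell $\{r-3\varepsilon\le\delta_{A'}<r\}$, whose volume is $O(\varepsilon)$ by Lemma 2.5. The resulting pair is separated, or one of its sets is empty. Apply $(\mathrm U_\beta)$ to it, and use that $h$ is Lipschitz. ∎

**Lemma 3.7.** *For every $k\ge1$, there are potentials $(\hat f,\hat g)$ with*
$$\|\hat g\|_\infty\lesssim\ell(\varepsilon)\log(1/\varepsilon)\qquad\text{and}\qquad\Psi(\hat f,\hat g)-\Psi_k\lesssim\varepsilon\big(R_k+\log(1/\varepsilon)\big).$$

*Proof.* Write $f=f^k$ and $v=-g^k$, and let $R=\max(\|f\|_\infty,\|v\|_\infty)\lesssim R_k$. Choose $1\le L\lesssim\log(1/\varepsilon)$ such that $e^{-L}<c_2\varepsilon^{2d+2+\alpha/\tau}$. For $i\in\mathbb Z$, define
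$$A_i=\{f>iL\},\qquad F_i=\{v\le iL\},\qquad s_i=|A_i|,\qquad m_i=\mu(A_{i-1}\setminus A_{i+2}).$$
On $A_{i+2}\times F_{i+1}$ we have $f(x)-v(y)>L$. As $\pi^k$ has mass $1$, Lemma 3.6 applies to this pair. So for every level $a$ in the block $N_i=(iL,(i+1)L]$,
$$\mu(f>a)-\nu(v>a)\le m_i-D(A_{i+2},F_{i+1})\le m_i-h(s_{i+2})+O(\varepsilon).\tag{3.5}$$

Call $i$ *light* if $2m_i\le h(s_{i+2})+\varepsilon$, and *heavy* otherwise. Let $\theta$ be the continuous function with $\theta(0)=0$, slope $1$ on heavy blocks and slope $0$ on light blocks. Set $\hat f=\theta(f)$ and $\hat g=-\theta(v)$.

*Step 1: there are few heavy blocks.* If $i$ is heavy, then $s_{i-1}-s_{i+2}\gtrsim h(s_{i+2})+\varepsilon$. The sequence $(s_i)$ is monotone. Treating each residue class of $i$ modulo $3$ separately, we see that an interval $I$ contains $s_{i+2}$ for at most
$$O\Big(1+\frac{\operatorname{length}(I)}{\inf_Ih+\varepsilon}\Big)$$
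heavy indices. By Lemma 3.5 there are $O(\ell(\varepsilon))$ heavy blocks in total. This gives the bound on $\hat g$.

*Step 2: the linear part of $\Psi$.* Let $\mathcal I$ be the set of light indices with $|i|\le R/L+2$. By the layer-cake formula and (3.5), the linear part increases by
$$\sum_{i\in\mathcal I}\int_{N_i}\big[\mu(f>a)-\nu(v>a)\big]da\le L\sum_{i\in\mathcal I}\big(m_i-h(s_{i+2})+O(\varepsilon)\big).$$

*Step 3: the exponential part.* Let $a=f(x)$ and $b=v(y)$. There are three cases.

- If $a\ge b$, then $\theta(a)-\theta(b)\le a-b$.
- If $a<b$, and the block of $a$ and the next block are both heavy, then $\theta(a)-\theta(b)\le\max(a-b,-L)$.
- Otherwise $\theta(a)-\theta(b)\le0$, and $x\in A_{i-1}\setminus A_{i+1}$ for some $i\in\mathcal I$.

Since $K\le1$, the exponential part increases by at most $e^{-L}+\sum_{i\in\mathcal I}m_i$.

Adding the two contributions and using $L\ge1$,
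$$\Psi(\hat f,\hat g)-\Psi_k\le e^{-L}+L\sum_{i\in\mathcal I}\big(2m_i-h(s_{i+2})+O(\varepsilon)\big)\lesssim\varepsilon(R+L).\qquad∎$$

On the circle, the logarithm can be avoided by deleting only a fraction of the light levels. The proof is in Appendix A.

**Lemma 3.8.** *Let $d=1$ and $\alpha=0$. For each $\lambda\in(0,1/2]$ there is $c_\lambda\ge1$, independent of $k$ and $\varepsilon$, such that for every odd $k$ some potentials $(\hat f,\hat g)$ satisfy*
$$\|\hat g\|_\infty\le\lambda\|f^k\|_\infty+c_\lambda\,\ell(\varepsilon)\qquad\text{and}\qquad\Psi(\hat f,\hat g)-\Psi_k\le2\varepsilon\|f^k\|_\infty .$$

### 3.4 Global convergence rates

**Theorem 3.9.** *Let $(\mu,\nu)$ be critical and $1<\beta\le\infty$. Put*
$$\gamma=\frac1{2-1/\beta},\qquad p=\frac1{1-1/\beta}.$$
*Let $L_k=1$ if $d=1$ and the cost is bounded, and $L_k=\log k$ otherwise. The following hold for $k\ge2$.*

*(a) Under $(\mathrm L_\beta)$, we have $\frac1k\sum_{j=1}^kE_j\gtrsim k^{-\gamma}$.*

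*(b) Under $(\mathrm U_\beta)$, we have $E_k\lesssim(L_k/k)^\gamma$. If also $\beta<\infty$, then (1.1) has finite value and a unique solution $\pi^*$, and $H(\pi^*\|\pi^k)\lesssim k^{1-2\gamma}L_k^{2\gamma}$.*

*(c) Under both conditions, $E_k\gtrsim k^{-\gamma}L_k^{-\gamma p}$. If also $\beta<\infty$, then $H(\pi^*\|\pi^k)\gtrsim k^{1-2\gamma}L_k^{-2\gamma p}$.*

*Proof.* (a) For even $k$, Lemmas 3.4 and 2.2 give
$$E_k\gtrsim R_k^{-p}.\tag{3.6}$$
This extends to odd $k$, because $E_k\ge E_{k+1}$ and $R_{k+1}\le3R_k$. Hence
$$R_{k+1}^{p+1}-R_k^{p+1}\ge R_k^pE_k\gtrsim1,$$
and $R_k\gtrsim k^{1/(p+1)}=k^{1-\gamma}$. Since $E_1>0$, we have $\sum_{j=1}^kE_j\gtrsim R_{k+1}$, and (a) follows.

(b) Let $\varepsilon_k=(L_k/k)^\gamma$, so that $\ell(\varepsilon_k)L_k=k\varepsilon_k$. Put $Q_k=R_k/(k\varepsilon_k)$. Let $k\ge9$ be odd, and let $k'=(k+1)/2$.

Take $(\hat f,\hat g)$ from Lemma 3.8 with $\varepsilon=\varepsilon_k$ if that lemma applies. Otherwise take them from Lemma 3.7, and set $\lambda=0$ and $c_\lambda=1$. By Lemmas 2.1, 2.2 and 2.3,
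$$\begin{aligned}kE_k^2\lesssim\Psi_{k'}-\Psi_k&=\big[\Psi_{k'}-\Psi(\hat f,\hat g)\big]+\big[\Psi(\hat f,\hat g)-\Psi_k\big]\\&\lesssim k\varepsilon_k^2\big[(\lambda Q_k+c_\lambda)^2+Q_k\big].\end{aligned}\tag{3.7}$$
The implied constants do not depend on $\lambda$. Thus $E_{k+1}\le E_k\lesssim\varepsilon_k(\lambda Q_k+c_\lambda+\sqrt{Q_k})$.

Sum this over $k$. As $\gamma<1$, we have $\sum_{k\le n}\varepsilon_k\lesssim n\varepsilon_n$. So $\overline Q_n=\max_{9\le k\le n}Q_k$ satisfies
$$\overline Q_n\lesssim\lambda\overline Q_n+c_\lambda+\overline Q_n^{1/2}.$$
For $\lambda$ small enough, this bounds $\overline Q_n$ uniformly in $n$. Therefore
$$E_k\lesssim\varepsilon_k\qquad\text{and}\qquad R_k\lesssim k\varepsilon_k.\tag{3.8}$$

By (3.7) we also have $\Psi_j-\Psi_{2j-1}\lesssim j\varepsilon_j^2=j^{1-2\gamma}L_j^{2\gamma}$. If $\beta<\infty$, then $2\gamma>1$, and summing along $j\mapsto2j-1$ gives $\Psi_j-\Psi_\infty\lesssim j\varepsilon_j^2$. Moreover $R_kE_k\to0$ by (3.8). Lemma 2.4 completes (b).

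(c) Insert (3.8) into (3.6), and note that $(1-\gamma)p=\gamma$. For the entropy, Lemmas 2.4 and 2.1 give $H(\pi^*\|\pi^k)\ge\Psi_k-\Psi_{2k}\ge kE_{2k}^2/2$. ∎

*Proof of Theorem 1.1.* Every critical pair satisfies $(\mathrm L_2)$ by Proposition 3.1, and $(\mathrm U_\infty)$ by Lemma 2.6. Parts (a) and (b) then give (i). By Proposition 3.2, almost every critical pair also satisfies $(\mathrm U_2)$. For $\beta=2$ we have $\gamma=2/3$ and $p=2$, so parts (b) and (c) give (ii) and (iii). ∎

**Remark 3.10 (exceptional pairs exist).** On $\mathbb R/\mathbb Z$, let $\zeta$ be smooth with $|\zeta|\le1$, equal to $1$ near $1/4$ and to $-1$ near $-1/4$. Take $r<1/4$ with $r\|\zeta'\|_\infty<1$. Let $\mu$ be uniform, and let $\nu$ be its image under $x\mapsto x+r\zeta(x)$. Then $W_\infty\le r$, and $A=[-1/4,1/4]$ satisfies $\nu(A^{r+t})=\mu(A^t)$ for small $t$. The pair is therefore critical and satisfies $(\mathrm L_\infty)$. For any bounded cost, Theorem 3.9 gives $E_k=\Theta(k^{-1/2})$.

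**Remark 3.11 (discretization).** Take a critical pair with $C=0$ on $\mathcal E$. Partition $M$ into small cells, and join two cells when their distance is at most $r$. The resulting finite problem is feasible, so its error is $O(1/k)$ by [Wan26b]. For fixed $k$, that error tends to $E_k$ as the mesh tends to zero, by dominated convergence. Theorem 1.1(i) thus shows that no $O(1/k)$ bound can hold uniformly in the mesh.

## 4 Conclusion

We have identified the rate of the Sinkhorn algorithm under a critical bound on displacements. The finite law $1/k$ holds for no pair of positive Lipschitz marginals. It is replaced by $k^{-2/3}$, because the Hall slack always grows at most quadratically near a tight pair, and almost always exactly quadratically.

Several questions remain. A logarithmic gap is left when $d\ge2$ or the cost is unbounded. We expect that it can be removed, but the argument of Appendix A is one-dimensional. The lower bound for all critical pairs concerns the averaged error, and we do not know whether it holds at each iteration. Finally, Proposition 3.1 uses the metric form of the constraint, and it would be useful to know which other smooth constraints produce the same exponent.

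## References

[ALOW17] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. *FOCS*, 2017.

[ANR17] J. Altschuler, J. Niles-Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

[CC27] *Critical convergence and transition laws for Tyler and Sinkhorn iterations.* arXiv:2612.50700.

[DGK18] P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.

[DL11] D. Drusvyatskiy, A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139, 2011.

[GN25] P. Ghosal, M. Nutz. On the convergence rate of Sinkhorn's algorithm. *Math. Oper. Res.*, 2025.

[KLRS08] B. Kalantari, I. Lari, F. Ricca, B. Simeone. On the complexity of general matrix scaling and entropy minimization via the RAS algorithm. *Math. Program.* 112, 2008.

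[Lég21] F. Léger. A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.* 84, 2021.

[Pet07] A. Petrunin. Semiconcave functions in Alexandrov's geometry. *Surveys in Differential Geometry* XI, 2007.

[QGGU25] Z. Qu, A. Galichon, W. Gao, J. Ugander. On Sinkhorn's algorithm and choice modeling. *Oper. Res.*, 2025.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[Sou91] G. W. Soules. The rate of convergence of Sinkhorn balancing. *Linear Algebra Appl.* 150, 1991.

[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[Wan26a] G. Wang. Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. arXiv:2604.26265.

[Wan26b] G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

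## Appendix A. Proof of Lemma 3.8

Let $k$ be odd, and write $f=f^k=f[g^k]$ and $R=\|f\|_\infty$. For each $x$, the measure $\pi_x(dy)=K(x,y)e^{f(x)+g^k(y)}\nu(dy)$ is an atomless probability on the arc $B(x,r)$. Define
$$A_a=\{f>a\},\qquad f^+(y)=\sup_{B(y,r)}f .$$
Then $f^+(y)\ge f(x)$ on $\mathcal E$. The sets $A_a$ and $\{f^+\le a\}$ are separated or one of them is empty, so
$$\nu(f^+>a)-\mu(f>a)\ge h(|A_a|).\tag{A.1}$$

*Step 1: a tail bound.* We claim that for every $x$ and $t\ge0$,
$$\pi_x\big(f^+>f(x)+t\big)\le2e^{-t}/\kappa.\tag{A.2}$$
Since $\alpha=0$, (2.1) gives $e^{-f(x')}\ge\kappa e^{-f(x)}\pi_x(B(x',r))$ for every $x'$. The event in (A.2) is thus a union of arcs of length $2r$, each of $\pi_x$-mass at most $e^{-t}/\kappa$. Each of them meets $B(x,r)$ in the union of an initial and a final segment, possibly empty. The initial segments are nested, and so are the final ones. This proves (A.2).

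*Step 2: compression.* Let $J\subset[-R,R]$ be a Borel set, and define
$$\theta(a)=(1-\lambda)\int_0^a\mathbf 1_J,\qquad\hat f=f-\theta(f),\qquad\hat g=g[\hat f].$$
Comparing $\hat g$ with the potential $g^{k+1}+\theta(f^+)$ gives
$$\Psi(\hat f,\hat g)-\Psi_{k+1}\le\int\big(e^{\theta(f^+(y))-\theta(f(x))}-1\big)d\pi^{k+1}+\int\theta(f)\,d\mu-\int\theta(f^+)\,d\nu .$$
The first integrand is nonnegative, and is at most
$$\int_{f(x)}^{f^+(y)}\theta'(a)\,e^{(1-\lambda)(a-f(x))}\,da .$$
Also $\pi^{k+1}\le e^\Lambda\pi^k$ by Lemma 2.2. Put
$$c_3=2e^\Lambda/\kappa,\qquad m(a)=\int_{\{f\le a\}}e^{-\lambda(a-f)}d\mu .$$
Then (A.1) and (A.2) give
$$\Psi(\hat f,\hat g)-\Psi_{k+1}\le\int\theta'(a)\big[c_3m(a)-h(|A_a|)\big]da .$$
Choose $J=\{a\in[-R,R];\ c_3m(a)\le h(|A_a|)+\varepsilon\}$. Since $\Psi_{k+1}\le\Psi_k$, we get $\Psi(\hat f,\hat g)-\Psi_k\le2\varepsilon R$. Moreover,
$$\|\hat g\|_\infty\le\|g[0]\|_\infty+\lambda R+\operatorname{length}([-R,R]\setminus J).\tag{A.3}$$

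*Step 3: few levels lie outside $J$.* Fix an interval $I$ from Lemma 3.5. The levels $a\in[-R,R]$ with $|A_a|\in I$ form an interval. Suppose it has nonempty interior $(a_I,b_I)$.

On this interval, write $m=m'+m''$, where $m'$ is the contribution of $\{f\le a_I\}$. Then $m'(a)\le e^{-\lambda(a-a_I)}$, and
$$\int_{a_I}^{b_I}m''(a)\,da\le\lambda^{-1}\mu(a_I<f<b_I)\lesssim\lambda^{-1}\operatorname{length}(I).$$
If $a\notin J$ and $a-a_I\ge\lambda^{-1}\log(2c_3/\varepsilon)$, then $c_3m''(a)\ge(\inf_Ih+\varepsilon)/2$. By Markov's inequality,
$$\operatorname{length}\big((a_I,b_I)\setminus J\big)\lesssim\frac1\lambda\Big(\log(1/\varepsilon)+\frac{\operatorname{length}(I)}{\inf_Ih+\varepsilon}\Big).$$
Summing over $I$ and using Lemma 3.5,
$$\operatorname{length}([-R,R]\setminus J)\lesssim\lambda^{-1}\big(\log^2(1/\varepsilon)+\ell(\varepsilon)\big)\lesssim\lambda^{-1}\ell(\varepsilon).$$
Together with (A.3), this proves the lemma. ∎
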